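# Finite Horizon Restless Bandits in Continuous Time: LP-Update Is $O(1/N^2)$-Optimal for Almost Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies built from the linear programming (LP) relaxation of a finite horizon restless bandit with $N$ arms converge quickly when the problem is regular. Many problems are not, and the loss per arm can then be of order $1/\sqrt N$. We show that this obstacle generically disappears when the arms move in continuous time. For almost every unichain instance, the solution of the relaxation is regular at all but finitely many instants, and a priority rule read from a single LP is within $O(1/N)$ of the LP bound. Our main result is that, for almost every such instance, the LP-update policy is within $O(1/N^2)$ of the true optimum, although this optimum can lie $\Theta(1/N)$ below the LP bound. Its loss summed over all arms therefore tends to zero. For every non-singular model with $d$ states, we prove a gap of $O(N^{-d/(2d-2)})$ to the LP bound and show that the exponent is sharp. In discrete time, the $1/\sqrt N$ term is generically at most proportional to the time step.

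## 1 Introduction

A restless bandit consists of $N$ Markov processes, called arms, of which exactly $\alpha N$ must be active at any time. Whittle [20] proposed to rank the arms by an index derived from a relaxation of this constraint. Weber and Weiss [19] studied his policy for large $N$, in continuous time and over an infinite horizon.

For a finite horizon in discrete time, the relaxation is a linear program. Policies based on it lose $O(1/\sqrt N)$ per arm [3, 10]. Gast, Gaujal and Yan [10] proved that the loss is exponentially small for *regular* problems: those in which, at each epoch, a single state has index zero and the LP solution uses both actions in that state. Fast rates also hold under the slightly weaker condition of non-degeneracy [11, 22].

These conditions often fail. In the experiments of [10], between 6% and 25% of the sparse models were regular, and none of the rested models was. In a degenerate problem, both the LP bound and the usual LP-based policies can be $\Theta(1/\sqrt N)$ away from the optimum. Yan, Wang and Ying [21] prove this, and recover a loss of $\tilde O(1/N)$ by solving a multistage Gaussian stochastic program, provided that the LP solution is unique.

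This paper asks whether these difficulties belong to restless bandits or to the convention that all arms move at once. We return to the model of Weber and Weiss, with a finite horizon. Regularity at all times is too much to ask there, because it fails whenever the marginal state changes. What matters is how long it fails, and at what cost. The contributions are the following.

1. For almost every unichain model, regularity fails only at finitely many instants (Theorem 1). In particular, the optimal fluid control is a priority rule and does not chatter.
2. For every non-singular model, the LP-filling policy of [10] is within $O(N^{-d/(2d-2)})$ of the LP bound, and this exponent is sharp (Theorem 2). A unichain model is non-singular for all but finitely many $\alpha$. The rate is $O(1/N)$ for every rested model whose active transition rates are all positive.
3. For almost every unichain instance, the optimal value equals $V_{\rm rel}-W/N+O(1/N^2)$ for an explicit $W$, and the LP-update policy of [10] attains it up to $O(1/N^2)$ (Theorem 3). No indexability, stability or non-degeneracy is assumed, and the policy solves only deterministic problems.
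4. In the discrete time model of [10] with time step $h$, the gap of LP-filling on these instances is $O(1/N+h/\sqrt N)$, uniformly in $h$ (Theorem 4).

### 1.1 Related work

The index and the three policies used here are continuous time versions of those in [10]. Earlier finite horizon Lagrangian policies appear in [3, 14]. The continuous time results of [18, 19] concern the average reward and need a global attractor. Our notion of non-singularity adapts the one in [12].

For finite state mean field control, Cecchin [7] obtains the rate $1/\sqrt N$. Bäuerle and Höfer [1] prove asymptotic optimality of open-loop controls and point out that discontinuous feedback can break convergence. Cardaliaguet, Jackson, Mimikos-Stamatopoulos and Souganidis [6] obtain the rate $1/N$ on an open dense set, for diffusions with a smooth, strictly convex Hamiltonian. They build on Fleming's small noise expansions [9]. From these two works we take the idea of verifying an expansion in a tube around the optimal trajectory. Our $1/N$ correction has the same form as in [9, 13]. Here, however, the Hamiltonian is piecewise bilinear and the optimal feedback is discontinuous. The trajectory crosses surfaces on which the value function is not twice differentiable.

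Bertsimas, Kim and Niño-Mora [2] study a different fluid bandit model. They restrict attention to controls with finitely many switches and note that affine dynamics do not exclude chattering. Finiteness of switching is classical for *continuous* piecewise linear or analytic vector fields [5, 17], and we use the same leading-term comparison. Our state and costate equations are both discontinuous, which calls for an induction that alternates between them. The use of subanalytic sets to obtain a piecewise smooth optimal synthesis goes back to Brunovský [4].

## 2 Model description

An arm has state space $S=\{1,\dots,d\}$ with $d\ge2$. Under action $a\in\{0,1\}$ it moves with generator $Q^a$ and earns reward at rate $R^a_s$ in state $s$. We fix $\alpha\in(0,1)$ and a horizon $T>0$, and consider those $N$ for which $\alpha N$ is an integer.

Masses are row vectors, rewards are column vectors, and $m(A)=\sum_{s\in A}m_s$. Let $\Delta$ be the probability simplex and $\Delta_N=\Delta\cap N^{-1}\mathbb Z^d$. When the arms have distribution $m$, the vector of active masses belongs to
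$$\mathcal U(m)=\{u:\ 0\le u\le m,\ u(S)=\alpha\}.$$
Put $D=Q^1-Q^0$ and $r=R^1-R^0$. The reward rate, the drift and the transition rates are
$$\rho(m,u)=mR^0+ur,\qquad f(m,u)=mQ^0+uD,\qquad \lambda_{ss'}(m,u)=(m_s-u_s)Q^0_{ss'}+u_sQ^1_{ss'}.$$

Let $M(t)\in\Delta_N$ be the empirical distribution of the arms. A policy $\pi$ is a predictable, possibly randomized process $U(t)\in\mathcal U(M(t-))\cap N^{-1}\mathbb Z^d$. For $s\ne s'$, the process $M$ jumps by $e_{ss'}/N$ at rate $N\lambda_{ss'}(M,U)$, where $e_{ss'}=e_{s'}-e_s$. The value per arm from $M(0)=m$ is
$$V^{(N)}_\pi(m)=\mathbb E\int_0^T\rho(M,U)\,dt,\qquad V^{(N)}_{\rm opt}(m)=\sup_\pi V^{(N)}_\pi(m).$$

For $A\subseteq S$, let $Q_A$ be the generator whose rows are those of $Q^1$ on $A$ and those of $Q^0$ elsewhere. A *pattern* specifies which off-diagonal entries of $Q^0$ and $Q^1$ are positive. It is *unichain* if every $Q_A$ has a single recurrent class. Dense and birth-and-death patterns are examples. "Almost all" always refers to Lebesgue measure.

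## 3 LP-based indexes

Imposing the budget in expectation gives the linear program
$$V(t_0,m_0)=\max\Big\{\int_{t_0}^T\rho(m,u)\,dt:\ \dot m=f(m,u),\ u\in\mathcal U(m),\ m(t_0)=m_0\Big\}.\tag{1}$$
We write $V_{\rm rel}(m)=V(0,m)$. The pair $(\mathbb EM,\mathbb EU)$ is feasible, so $V^{(N)}_{\rm opt}\le V_{\rm rel}$.

Let $J(v)=r+Dv$. A bounded measurable price $\gamma(t)$ defines a costate $v$ and an index $I$ by
$$-\dot v=R^0+Q^0v+I^+,\qquad I=J(v)-\gamma\mathbf 1,\qquad v(T)=0.\tag{2}$$
The cost of disobeying the index is
$$\ell(m,u,I)=(m-u)I^++uI^-\ \ge 0 .$$
An *extremal* is a feasible pair $(m,u)$ together with a price such that $\ell(m,u,I)=0$ almost everywhere. Extremals exist and solve (1), by Lemma 5. We identify extremals that differ on a null set of times.

A *mode* is a pair $(A,s)$ with $s\notin A$. We say that $(m,v)$ is in this mode if
$$m(A)<\alpha<m(A)+m_s,\qquad J_a(v)>J_s(v)>J_b(v)\quad\text{for all }a\in A,\ b\notin A\cup\{s\}.\tag{3}$$
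At most one mode can hold. An extremal is *regular at time $t$* if some mode holds at $t$. This is the condition of [10], imposed at one instant.

In mode $(A,s)$, the price is $\gamma=J_s(v)$. The control $u^{A,s}(m)$ equals $m$ on $A$, equals $\alpha-m(A)$ at $s$, and vanishes elsewhere. Both equations are then affine:
$$\dot m=f(m,u^{A,s}(m)),\qquad \dot v=F_{A,s}(v):=-R^0-Q^0v-\sum_{a\in A}\big(J_a(v)-J_s(v)\big)e_a.\tag{4}$$

The next definition involves neither the horizon nor the solution of (1). Let
$$x_{A,j}(m)=mQ_A^j(\mathbf 1_A-\alpha\mathbf 1),\qquad H_{ss'}=\{v:\ J_s(v)=J_{s'}(v)\}.$$
In particular, $x_{A,0}(m)=m(A)-\alpha$.

**Definition 1.** The *order* $\kappa$ of a model is the least $k$ such that $\max_{0\le j\le k}|x_{A,j}(m)|>0$ for all $A\subseteq S$ and $m\in\Delta$. The model is *non-singular* if $\kappa$ is finite. It is *normal* if, in addition:

- for all $A$ and distinct $s,s'\notin A$, no solution of $\dot v=F_{A,s}(v)$ stays in $H_{ss'}$;
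- for distinct $s,s',s''$, the set $H_{ss'}\cap H_{ss''}$ is empty or has codimension two.

Non-singularity says that $me^{tQ_A}\mathbf 1_A$ is never identically $\alpha$. It implies $1\le\kappa\le d-1$, by the Cayley–Hamilton theorem. Two families illustrate it.

- A unichain model is non-singular unless $\alpha=\pi_A(A)$ for some $A$, where $\pi_A$ is the stationary law of $Q_A$.
- A rested model ($Q^0=0$) with irreducible $Q^1$ is non-singular for every $\alpha$, since each arm eventually leaves $A\neq S$ for good. If all off-diagonal entries of $Q^1$ are positive, then $x_{A,1}<0$ wherever $x_{A,0}=0$, so $\kappa=1$.

## 4 Regularity outside finitely many instants

**Theorem 1.**

*(i) In a normal model, each initial condition has exactly one extremal. It is regular at all but finitely many times.*

*(ii) Fix $\alpha$ and a unichain pattern. For almost all rates with this pattern, the model is normal for almost all rewards $(R^0,R^1)$.*

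*Sketch of proof.* On one side of a given instant, take a smallest group of states that must contain the marginal state. The costate solves an affine equation, up to an error bounded by the index differences in this group. Such an error cannot change the leading Taylor term of these differences, so the group splits. The same argument, applied to the state equation, shows which part contains the marginal state. Hence the group is a singleton. Appendix A.3 gives the details. □

The open intervals between irregular times are called *phases*. The mode is constant on each phase.

## 5 Convergence rates of the LP policies

### 5.1 The LP-filling policy on non-singular models

**Definition 2 (LP-filling and LP-regular).** Fix an extremal $(m^*,u^*,v,\gamma)$ from $(0,M(0))$. At time $t$, *LP-filling* first selects all arms of positive index and, in each state $s$ of index zero, up to $\lfloor Nu_s^*(t)\rfloor$ arms. It then reaches $\alpha N$ arms by dropping selected arms from the lowest index up, or by adding arms from the highest index down. *LP-regular* activates the $\alpha N$ arms of highest index. Both break ties by the same fixed order on states.

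The two policies agree at regular times, so they have the same value in a normal model.

**Theorem 2.** *For a non-singular model of order $\kappa$, there is a constant $C$ such that, for all $N$ and $m\in\Delta_N$,*
$$0\le V_{\rm rel}(m)-V^{(N)}_{\rm LP\text{-}fill}(m)\le C\,N^{-\frac12-\frac1{2\kappa}}\le C\,N^{-\frac d{2d-2}}.$$
*For each $d\ge2$ there are a non-singular model, initial states $m^{(N)}$ and $c>0$ such that $V_{\rm rel}(m^{(N)})-V^{(N)}_{\rm opt}(m^{(N)})\ge cN^{-d/(2d-2)}$ for large $N$.*

*Sketch of proof.* A fluctuation of size $\varepsilon$ costs $O(\varepsilon)$ per unit of time, and only while some set of top-ranked states has fluid mass within $\varepsilon$ of $\alpha$. Weighted by the index gap, these times have measure $O(\varepsilon^{1/\kappa})$. See Appendices A.4 and B.1. □

### 5.2 The LP-update policy

In a normal model, let $v(t,m)$ be the initial costate of the extremal from $(t,m)$.

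**Definition 3 (LP-update).** The decision epochs are the transition times and the multiples of $1/N$. At an epoch $t$, solve (1) from $(t,M(t))$ and activate the $\alpha N$ arms with the largest $J_s(v(t,M(t)))$. Keep this action until the next epoch.

To state the main result, let $\partial_{ss'}$ be the derivative in direction $e_{ss'}$, and let $\bar u(t,m)$ be the control of the mode of $(m,v(t,m))$. Where they make sense, define
$$\beta(t,m)=-\frac12\sum_{s\ne s'}\lambda_{ss'}\big(m,\bar u(t,m)\big)\,\partial_{ss'}^2V(t,m),\qquad W(t,m)=\int_t^T\beta(t',m(t'))\,dt'.\tag{5}$$
The integral follows the extremal from $(t,m)$. Both functions are nonnegative because $V$ is concave in $m$.

**Theorem 3.** *Fix $\alpha$, $T$ and a unichain pattern. For almost all rates with this pattern and almost all rewards, there is an open set $\mathcal O\subset\Delta$ of full measure with the following property. For every compact $\mathcal K\subset\mathcal O$ there is a constant $C$ such that, for all $N$ and $m\in\mathcal K\cap\Delta_N$,*

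$$0\le V_{\rm rel}(m)-V^{(N)}_{\rm LP\text{-}reg}(m)\le \frac CN,\tag{6}$$

$$\Big|V^{(N)}_{\rm opt}(m)-V_{\rm rel}(m)+\frac{W(0,m)}N\Big|\le\frac C{N^2},\tag{7}$$

$$0\le V^{(N)}_{\rm opt}(m)-V^{(N)}_{\rm LP\text{-}up}(m)\le\frac C{N^2}.\tag{8}$$

*Sketch of proof.* Theorem 1 and a dimension count show that, near a generic extremal, $V$ is analytic off finitely many switching surfaces. We test $V-W/N$ in the Bellman equation of the $N$-armed problem. Away from the surfaces, a deviation from the LP priorities costs more than it can gain through $W/N$. Within distance $O(1/N)$ of a surface the residual is $O(1/N)$, and a near-optimal policy spends expected time $O(1/N)$ there. The full proof is in Appendix A.5. □

The coefficient $W$ is positive on a set of instances of positive measure (Appendix B.2). So (6) cannot be improved in general, and (8) cannot be obtained by comparison with the LP bound.

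### 5.3 Back to discrete time

For a step $h>0$, consider the model of [10] with transition matrices $\mathrm{Id}+hQ^a$, rewards $hR^a$ and $T/h$ epochs. We assume that these matrices are stochastic and that $T/h$ is an integer. Its values carry a superscript $h$.

**Theorem 4.** *In the setting of Theorem 3, there is a constant $C$ such that, for all $h$, $N$ and $m\in\mathcal K\cap\Delta_N$,*
$$0\le V^h_{\rm rel}(m)-V^{h,(N)}_{\rm LP\text{-}fill}(m)\le C\Big(\frac1N+\frac h{\sqrt N}\Big).$$

The proof is in Appendix A.6. The discrete problem may be degenerate. Its total loss over all arms still stays bounded when $h=O(N^{-1/2})$, a regime in which $O(\sqrt N)$ arms move per step.

## 6 Conclusion and future work

In continuous time, irregularity is generically confined to a few instants. One LP then gives a bounded total loss, and re-solving it makes the total loss vanish.

The constants depend on the instance and may grow quickly with $T$. We assume that (1) is solved exactly, and we do not show that the exponent in (8) is sharp. The proof of Theorem 1 relies on there being a single budget constraint, so the case of several resources remains open.

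## A Proof of the main theorems

### A.1 Notations

The norm $|\cdot|$ is the $L_1$ norm. Positive constants $c,C$ may change from line to line and never depend on $N$ or on the policy. Along an extremal we write $J$ for $J(v(t))$. For $\emptyset\ne A\ne S$, the *index gap* is
$$g_A(t)=\Big(\min_{s\in A}J_s-\max_{s\notin A}J_s\Big)^+ .$$

Under any policy, $Z(t)=M(t)-M(0)-\int_0^tf(M,U)$ is a martingale. Its jumps have size $2/N$, and their number is dominated by a Poisson variable of mean $CN$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E\sup_{t\le T}|Z(t)|^4\le C/N^2.\tag{9}$$

### A.2 Four technical lemmas

#### A.2.1 Structure of the relaxation

**Lemma 5.**

*(a) Every initial condition has an extremal. It solves (1), and every solution of (1) satisfies $\ell=0$ a.e. for its index. The states and costates of extremals are uniformly bounded and uniformly Lipschitz in time.*

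*(b) If $I$ is the index of an extremal from $(0,m)$, every policy satisfies*
$$V_{\rm rel}(m)-V^{(N)}_\pi(m)=\mathbb E\int_0^T\ell(M,U,I)\,dt.$$

*(c) The function $V$ is Lipschitz. If $v$ is the costate of an extremal from $(t,m)$, then $V(t,m')\le V(t,m)+(m'-m)v(t)$ for all $m'\in\Delta$. If also $V(\cdot,m)$ is differentiable at $t\in(0,T)$, then*
$$-\partial_tV(t,m)=\mathcal H(m,v(t)),\qquad \mathcal H(m,v):=\max_{u\in\mathcal U(m)}\big[\rho(m,u)+f(m,u)v\big].$$

*Proof.* Take any price. Let $(m,u)$ satisfy $\dot m=f(m,u)$ and $0\le u\le m$, but not necessarily the budget. By (2), $\rho+\frac d{dt}(mv)=\gamma\,u(S)-\ell$. Hence
$$\int_{t_0}^T\big[\rho+\gamma(\alpha-u(S))\big]=m(t_0)v(t_0)+\alpha\int_{t_0}^T\gamma-\int_{t_0}^T\ell.\tag{10}$$

Fix $m(t_0)$ and restrict prices to $|\gamma|\le K$. The pairs and the prices form convex, weakly compact subsets of $L^2$. The left side of (10) is affine and continuous in each argument, so it has a saddle point [16].

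The choice $u_s=m_s1\{I_s>0\}$ gives $\ell=0$, so $\ell=0$ a.e. at the saddle point. Minimality in $\gamma$ gives $\gamma=K$ where $u(S)>\alpha$, and $\gamma=-K$ where $u(S)<\alpha$.

Where $\gamma<\min_sJ_s$, we have $u=m$ and hence $\gamma=K$. So $\gamma\ge-\|J\|_\infty$ a.e., and $\|I^+\|_\infty\le2\|J\|_\infty$. Gronwall's lemma now bounds $\|J\|_\infty$ by a constant $K_0$ independent of $K$. Take $K>K_0$. Then $\gamma=K$ forces $u=0$, and $\gamma=-K$ forces $u=m$. Thus $u(S)=\alpha$ a.e., and the saddle point is an extremal.

Every extremal has $\min_sJ_s\le\gamma\le\max_sJ_s$ a.e., since $0<\alpha<1$. This gives the uniform bounds. The rest of (a) follows from (10). So does (b), by applying (10) to $(\mathbb EM,\mathbb EU)$.

By (10), every price satisfies
$$V(t',m')\le m'v(t')+\alpha\int_{t'}^T\gamma,$$
with equality at the initial condition of an extremal with that price. This proves the inequality in (c), and Lipschitz continuity in $m$. Lipschitz continuity in $t$ follows from $V(t,m)=\int_t^{t'}\rho+V(t',m(t'))$ along an extremal.

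Finally, LP duality gives
$$\mathcal H(m,v)=mR^0+mQ^0v+\min_{\gamma\in\mathbb R}\big[\alpha\gamma+m(J(v)-\gamma\mathbf 1)^+\big].$$
Extend the price of the extremal from $(t,m)$ to $[0,t)$ by a constant that attains this minimum at $(m,v(t))$. Keeping $m$ fixed, put $\psi(t')=mv(t')+\alpha\int_{t'}^T\gamma$. This function touches $V(\cdot,m)$ from above at $t$. Its left derivative there is $-\mathcal H(m,v(t))$, and $\dot\psi(t')\le-\mathcal H(m,v(t'))$ for a.e. $t'>t$. Comparing one-sided difference quotients gives both inequalities for $\partial_tV$. □

Say that disjoint sets $(A,G)$ *bracket the budget* at time $t$ if
$$m(A)<\alpha<m(A\cup G),\qquad J_a>J_s>J_b\quad\text{for all }a\in A,\ s\in G,\ b\notin A\cup G.$$

**Lemma 6.** *Along an extremal, the following hold for a.e. $t$.*

*(a) If $g_A>0$, then $|\dot m-mQ_A|\le C|x_{A,0}(m)|$.*

*(b) If $(A,G)$ brackets the budget and $s\in G$, then $|\dot v-F_{A,s}(v)|\le C\max_{s'\in G}|J_{s'}-J_s|$.*

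*Proof.* (a) Since $\ell=0$, the control $u$ maximizes $uJ$ on $\mathcal U(m)$. Let $m|_A$ be $m$ with its entries outside $A$ set to zero. If $m(A)\ge\alpha$ then $u\le m|_A$, and otherwise $u\ge m|_A$. In both cases the vector $u-m|_A$ has norm $|x_{A,0}(m)|$. It remains to note that $\dot m-mQ_A=(u-m|_A)D$.

(b) If $\gamma>\max_GJ$, then $u(S)\le m(A)<\alpha$. If $\gamma<\min_GJ$, then $u(S)\ge m(A\cup G)>\alpha$. So $\gamma$ lies between these two values. Now compare (2) with (4). □

#### A.2.2 Affine equations perturbed by their own output

**Lemma 7.** *Let $F$ and $q$ be affine maps. Let $z$ be Lipschitz on a one-sided neighborhood of $t^*$, with $|\dot z-F(z)|\le C|q(z)|$ a.e. Let $\bar z$ solve $\dot{\bar z}=F(\bar z)$ with $\bar z(t^*)=z(t^*)$, and assume that $q(\bar z)\not\equiv0$. Then, on that side,*
$$q(z(t))=|t-t^*|^k\big(w+o(1)\big)$$
*for some integer $k\ge0$ and some vector $w\ne0$.*

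*Proof.* The analytic function $q(\bar z)$ has such an expansion. Moreover $|\dot z-\dot{\bar z}|\le C|z-\bar z|+C|q(\bar z)|$. Gronwall's lemma gives $|z-\bar z|=O(|t-t^*|^{k+1})$. □

The next lemma is a quantitative version. Its proof is a reduction of order, as in Pólya's factorization [15].

**Lemma 8.** *On an interval of length at most $T$, let $x_0,\dots,x_{k-1}$ be Lipschitz, and let $x_k$ be continuous with $|x_k|\ge c_0>0$. Assume that $\dot x_j=x_{j+1}+b_jx_0$ a.e. for $j<k$, where the $b_j$ are measurable and $|b_j|\le K$. Then, for every $\eta>0$, the set $\{|x_0|<c_0\eta^k\}$ is covered by at most $C$ intervals of length at most $C\eta$, where $C=C(k,K,T)$.*

*Proof.* For $k=0$ the set is empty. Let $k\ge1$, and cut the interval into boundedly many short pieces. On each piece solve
$$\dot\phi_j=\phi_{j+1}+b_j\phi_0\quad(j<k),\qquad \phi_k\equiv0,$$
from the initial value $(1,0,\dots,0)$. If the pieces are short enough, then $1/2\le\phi_0\le2$ and $|\phi_j|\le2$.

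Put $w=x_0/\phi_0$ and $z_j=x_j-w\phi_j$. Direct differentiation gives
$$\dot w=z_1/\phi_0,\qquad \dot z_j=z_{j+1}-(\phi_j/\phi_0)z_1\quad(1\le j<k),\qquad z_k=x_k .$$
By induction, $|z_1|\ge c_0\eta^{k-1}$ outside boundedly many intervals of length $C\eta$. On each remaining interval, $w$ is monotone and $|\dot w|\ge c_0\eta^{k-1}/2$. There the set $\{|w|<2c_0\eta^k\}$ is an interval of length at most $8\eta$, and it contains $\{|x_0|<c_0\eta^k\}$. □

### A.3 Proof of Theorem 1

**Finitely many irregular times.** Fix an extremal, a time $t^*$, and one side of $t^*$. Call $(A,G)$ *valid* if it brackets the budget throughout some open interval adjacent to $t^*$ on that side. The pair $(\emptyset,S)$ is valid. Choose a valid pair with $|G|$ minimal, and suppose that $|G|\ge2$.

Pick $s\in G$ and let $q(v)=(J_{s'}(v)-J_s(v))_{s'\in G}$. By Lemma 6(b) and normality, Lemma 7 applies to $v$ and $F_{A,s}$. It gives a vector $w\ne0$ with $w_s=0$. Let $G_1\subset G$ be the set where $w$ is largest, and let $G_2=G\setminus G_1$. Both sets are nonempty. On a smaller interval, every index in $G_1$ exceeds every index in $G_2$. Thus $g_{A'}>0$ there, for $A'=A\cup G_1$.

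By Lemma 6(a) and non-singularity, Lemma 7 now applies to $m$, the field $m\mapsto mQ_{A'}$ and the output $x_{A',0}$. So $m(A')-\alpha$ has a constant nonzero sign on a still smaller interval. If the sign is positive, $(A,G_1)$ is valid. If it is negative, $(A',G_2)$ is valid. Both contradict minimality.

Hence $|G|=1$, and the extremal is regular on a punctured neighborhood of every $t^*$. By compactness there are finitely many irregular times.

**Uniqueness.** Let $(m',u')$ be another solution of (1) with the same initial condition. By Lemma 5(a), $u'=u^{A,s}(m')$ on each phase of mode $(A,s)$. So $m'$ and $m$ solve the same equations, and $(m',u')=(m,u)$. On such a phase $0<u_s<m_s$, so any price that makes this pair an extremal satisfies $\gamma'=J_s(v')$. Then $v'$ and $v$ solve the same Lipschitz equation backward from $T$, and they coincide. This proves (i).

**Generic non-singularity.** The quantity $\pi_A(A)$ is a rational function of the rates. If the recurrent class of $Q_A$ lies in $A$ or in its complement, it equals 1 or 0. Otherwise it changes when $Q^1$ is multiplied by a scalar. In all cases it differs from $\alpha$ for almost all rates.

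**Generic absence of persistent ties.** Fix a mode $(A,s)$. The linear part of $-F_{A,s}$ is $Lw=Q_Aw-(Dw)_s\mathbf 1_A$, and $L\mathbf 1=0$. We claim that $L$ is invertible on $\mathbb R^d/\mathbb R\mathbf 1$ for almost all rates.

Suppose that $Lw=c^0\mathbf 1$ and $w_1=0$. With $c^1=c^0+(Dw)_s$, we get
$$(Q^0w)_i=c^0\quad(i\notin A),\qquad (Q^1w)_i=c^1\quad(i\in A\cup\{s\}).$$
This is a square homogeneous system of size $d+1$. It suffices to show that its determinant is not the zero polynomial in the rates.

Multiply each of the $d+1$ generator rows by its own factor, and expand along the columns of $c^0$ and $c^1$. Each choice of one passive and one active row gives a different monomial in these factors. Its coefficient is nonzero exactly when the other $d-1$ generator rows are independent. Now, deleting the row of a recurrent state from a unichain generator leaves independent rows. There are two cases.

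- If $Q_A$ has a recurrent state $i\notin A$, choose passive row $i$ and active row $s$.
- Otherwise the recurrent class lies in $A$, and is also that of $Q_{A\cup\{s\}}$. Choose passive row $s$ and the active row of a recurrent state.

This proves the claim. Modulo $\mathbf 1$, the field $F_{A,s}$ then has a unique equilibrium $\bar w$. Every solution is $\bar w$ plus a combination of terms $t^je^{\mu t}$ with $\mu\neq0$. Since $J$ is unchanged by adding multiples of $\mathbf 1$, a solution can stay in $H_{ss'}$ only if $J_s(\bar w)=J_{s'}(\bar w)$. For $s'\notin A\cup\{s\}$, the equilibrium does not depend on $R^1_{s'}$. So this equality holds for just one value of $R^1_{s'}$.

Finally, consider the linear part of $v\mapsto(J_s-J_{s'},J_s-J_{s''})$. If it is onto $\mathbb R^2$, then $H_{ss'}\cap H_{ss''}$ has codimension two. If not, this set is empty for almost all rewards. This proves (ii). □

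### A.4 Proof of the upper bound in Theorem 2

We prove a local statement that is also needed for (6). Let $k\ge1$, and assume that the extremal used by the policy satisfies
$$\max_{j\le k}|x_{A,j}(m^*(t))|\ge c_0\qquad\text{for all }A\text{ and }t.\tag{11}$$
We show that the gap is at most $CN^{-(k+1)/(2k)}$, where $C$ depends only on the model, $T$, $k$ and $c_0$. By compactness of $\Delta$, (11) holds with $k=\kappa$ uniformly over all extremals.

**Fluctuations.** The initial selection in Definition 2 is within $|M-m^*|+d/N$ of $u^*$. The correction has at most the same size, so $|U-u^*|\le2|M-m^*|+2d/N$. By Gronwall's lemma and (9), the variable $\varepsilon=\sup_t|M(t)-m^*(t)|$ satisfies $\mathbb E\varepsilon^2\le C/N$.

**Instantaneous loss.** No active arm has a lower index than a passive arm. So $U(A_z)=\min(M(A_z),\alpha)$ for each level set $A_z=\{s:I_s>z\}$. Integrating over levels gives
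$$\ell(M,U,I)=\int_0^\infty(M(A_z)-\alpha)^+\,dz+\int_{-\infty}^0(\alpha-M(A_z))^+\,dz.$$
The same formula holds for $(m^*,u^*)$, where it gives zero. Each integrand is therefore at most $\varepsilon\,1\{|m^*(A_z)-\alpha|\le\varepsilon\}$, and it vanishes when $A_z$ is $\emptyset$ or $S$. For any other $A$, the set $\{z:A_z=A\}$ has length $g_A$. Hence
$$\ell(M,U,I)\le\varepsilon\sum_{\emptyset\neq A\neq S}g_A(t)\,1\{|x_{A,0}(m^*(t))|\le\varepsilon\}.\tag{12}$$

**Time near the boundary.** Fix $A$ and write $x_j(t)=x_{A,j}(m^*(t))$. These functions and $g_A$ are uniformly Lipschitz. By (11), we can cut $[0,T]$ into boundedly many blocks, on each of which $|x_i|\ge c_0/2$ for some fixed $i\le k$.

Consider a connected component of $\{g_A>0\}$ within a block. By Lemma 6(a), $\dot x_j=x_{j+1}+b_jx_0$ there, with bounded $b_j$. By Lemma 8, the part of the component where $|x_0|\le\varepsilon$ has measure at most $C\varepsilon^{1/k}$. (This is immediate if $i=0$ or $\varepsilon\geq1$.)

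There may be infinitely many components. However, unless a component is the whole block, $g_A$ vanishes at one of its endpoints. The supremum of $g_A$ on it is then at most $C$ times its length. These suprema thus have a bounded sum, and
$$\int_0^Tg_A\,1\{|x_0|\le\varepsilon\}\,dt\le C\varepsilon^{1/k}.$$
By Lemma 5(b), (12) and Jensen's inequality, the gap is at most $C\,\mathbb E\varepsilon^{1+1/k}\le CN^{-(k+1)/(2k)}$. □

### A.5 Proof of Theorem 3

Fix rates for which the model is normal for almost all rewards.

#### A.5.1 Generic extremals

We use the following facts about globally subanalytic sets, called *definable* below [8].

- They include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. They are closed under Boolean operations, products and projections.
- Each is a finite union of analytic manifolds. In particular, a definable subset of $\mathbb R^n$ with empty interior is null.
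- A definable map does not increase dimension. It preserves dimension if its fibers are finite.
- A definable function on $E\subset\mathbb R^n$ is defined and analytic near almost every point of $E$.

The *type* of an extremal from time 0 is the sequence $\omega=(\omega_1,\dots,\omega_p)$ of the modes of its phases $(t_{j-1},t_j)$, where $t_0=0$ and $t_p=T$. There are countably many types.

Given $\omega$, the rewards, $m_0$ and the times $t_j$, equations (4) determine $m$ forward and $v$ backward. This yields an extremal of type $\omega$ exactly when $m$ stays in $\Delta$, mode $\omega_j$ holds on $(t_{j-1},t_j)$, and no mode holds at $t_1,\dots,t_{p-1}$. These conditions are definable. The same description with a variable initial time shows that $v(t,m)$ is Borel, so LP-update is well defined.

**Step 1: avoiding coincidences.** Let $\mathcal Z$ be the set of $(t,m,v)\in[0,T]\times\Delta\times\mathbb R^d$ at which one of the following holds, for some set $A$ and some distinct states $s,s',s''$:

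1. $x_{A,0}(m)=x_{A,1}(m)=0$;
2. $v\in H_{ss'}$, and either $x_{A,0}(m)=0$ or $v\in H_{ss''}$;
3. $s,s'\notin A$, $v\in H_{ss'}$, and $F_{A,s}(v)$ is tangent to $H_{ss'}$;
4. $t\in\{0,T\}$, and either $x_{A,0}(m)=0$ or $v\in H_{ss'}$.

(When $d=2$, omit the alternative involving $s''$.)

In a normal model, $\mathcal Z$ has codimension at least two. Indeed, each $H_{ss'}$ is empty or a hyperplane, and it is not invariant under $F_{A,s}$. Together with the last condition of Definition 1, this handles items 2–4. If item 1 held on a set of codimension one, the linear form $x_{A,1}$ would be a multiple of $x_{A,0}$. So would all the $x_{A,j}$, and the model would be singular. Thus $\dim\mathcal Z\le2d-2$.

Fix normal rewards $R$. For $y\in\mathbb R^d$, consider the shifted rewards $R^a+Q^ay$. After the change of variable $v\mapsto v+y$, the shifted model has the same $J$, the same equations and the same $\mathcal Z$. In particular it is normal. Only the terminal condition changes, to $v(T)=y$.

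Fix $\omega$ and $j$. Consider the definable map $(m_0,y,t)\mapsto(t,m(t),v(t))$, on the set where the type is $\omega$ and $t\in[t_{j-1},t_j]$. This map is at most two-to-one. To see this, note that its value determines a solution of (4) for mode $\omega_j$. Phase $j$ is a connected component of the set of times in $(0,T)$ at which this solution is in mode $\omega_j$, and its closure contains $t$. There are at most two such components. Once phase $j$ is known, the adjacent phases are determined in the same way, one after another.

The preimage of $\mathcal Z$ therefore has dimension at most $2d-2$. Its projection to the space of pairs $(m_0,y)$, which has dimension $2d-1$, is null.

Let $\mathcal N$ be the set of $(R,m_0)$ that have an extremal with finitely many phases meeting $\mathcal Z$. It is a countable union of definable sets. For almost every $R$, we have shown that $(R+Qy,m_0)\notin\mathcal N$ for almost every $(y,m_0)$. By Fubini's theorem and translation invariance in $R$, the set $\mathcal N$ is null. From now on we fix normal rewards for which the extremal from almost every $m_0$ avoids $\mathcal Z$. Almost all rewards qualify.

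**Step 2: a field of extremals.** Let $E_\omega$ be the set of initial states of type $\omega$. Let $m(t;m')$ be the state at time $t$ of the extremal from $(0,m')$. The map
$$\Psi(t,m')=(t,m(t;m'))$$
is injective on $[0,T]\times E_\omega$. Indeed, two extremals through the same $(t,m)$ agree on $[t,T]$, costates included, by Theorem 1. They have the same number of remaining phases. Having the same type, they also agree before $t$, by the backward reconstruction in Step 1.

On phase $j$, write $m(t;m')=\Phi_j^t(\xi_j(m'))$, where $\Phi_j^t$ is the affine flow of mode $\omega_j$. The functions $t_j$ and $\xi_j$ are definable, so they are analytic near almost every point of $E_\omega$. The differential of $\xi_j$ cannot be singular on an open set, since the constant rank theorem would then contradict the injectivity of $\Psi$. It is therefore invertible almost everywhere.

Thus almost every $m_0$ is *good*, in the following sense:

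- its extremal $m^*$ avoids $\mathcal Z$;
- some ball $O$ around $m_0$, interior to $\Delta$, lies in a single $E_\omega$;
- on $O$, the $t_j$ are analytic and the $\xi_j$ are analytic diffeomorphisms.

We prove (6)–(8) uniformly for $m$ in a neighborhood of a good $m_0$. The union of these neighborhoods is $\mathcal O$, and a finite cover handles $\mathcal K$. It suffices to treat large $N$.

By item 1 and continuity, (11) holds with $k=1$ uniformly near $m_0$. Appendix A.4 then gives (6).

#### A.5.2 The value function near a good extremal

Let $u_j(m)$ be the control of mode $\omega_j$. For $u\in\mathcal U(m)$, define
$$\mathcal D^u\phi=\partial_t\phi+f(m,u)\nabla_m\phi,\qquad \Gamma(t,m,u)=\max_{u'\in\mathcal U(m)}(u'-u)J(v(t,m))\ \ge0.$$
Below, $t_j$ without an argument means $t_j(m_0)$, and we shrink $O$ when needed.

**Switching surfaces.** The map $\Psi_j(t,m')=(t,\Phi^t_j\xi_j(m'))$ is an analytic diffeomorphism from $\mathbb R\times O$ onto its image. Let $\Omega_j$ be the image of the slab $\{t_{j-1}(m')\le t\le t_j(m')\}$. For $1\le j<p$, let $\Sigma_j$ be the image of $\{t=t_j(m')\}$, and let $P_j=(t_j,m^*(t_j))$.

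Near $P_j$, compose $t-t_j(m')$ with $\Psi_j^{-1}$ and with $\Psi_{j+1}^{-1}$. This gives two defining functions $\sigma_j$ and $\tilde\sigma_j$ of $\Sigma_j$. Locally, $\Omega_j=\{\sigma_j\le0\}$ and $\Omega_{j+1}=\{\tilde\sigma_j\ge0\}$. By injectivity these sets meet only along $\Sigma_j$, so $\sigma_j/\tilde\sigma_j$ is positive. Since $\mathcal D^{u_j}\sigma_j=\mathcal D^{u_{j+1}}\tilde\sigma_j=1$, we get
$$\mathcal D^{u_j}\sigma_j(P_j)>0,\qquad\mathcal D^{u_{j+1}}\sigma_j(P_j)>0.\tag{13}$$
It also follows that, for small $\delta$, the sets $\Omega_j$ cover the tube
$$\mathcal T=\{(t,m):\ 0\le t\le T,\ |m-m^*(t)|\le2\delta\}.$$

In the coordinates $(t,m')$, the remaining reward and the costate are analytic on each slab and continuous across slabs. So $V$ and $v$ are continuous on $\mathcal T$, and on each $\Omega_j$ they are restrictions of analytic functions. By (5), the same is true of $W$. In particular, $v$ and $W$ are Lipschitz on $\mathcal T$.

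By Lemma 5(c), $V$ is $C^1$ on $\mathcal T$, with $\partial_{ss'}V=v_{s'}-v_s$ and $\rho+\mathcal D^uV=-\Gamma$. Inside $\Omega_j$ we have $\bar u=u_j$ and $\mathcal D^{\bar u}W=-\beta$.

**The cost of a deviation.** Let $\zeta(t,m)$ be the minimum of 1 and the distance from $(t,m)$ to $\bigcup_j\Sigma_j$. We claim that, on $\mathcal T$ and off these surfaces,
$$\Gamma(t,m,u)\ge c\,\zeta(t,m)\,|u-\bar u|.\tag{14}$$
In mode $\omega_j=(A,s)$,
$$\Gamma=\sum_{s'\ne s}|u_{s'}-\bar u_{s'}|\,|J_{s'}-J_s|\ \ge\ \tfrac12|u-\bar u|\min_{s'\ne s}|J_{s'}-J_s| .$$
Each difference $J_{s'}-J_s$ keeps its sign on the slab. Along $m^*$, it can vanish only at an endpoint of the phase, and by item 4 this endpoint is neither 0 nor $T$. At such a zero its time derivative is nonzero, by item 3 and because $F_{A,s}=F_{A\setminus\{s'\},s}$ on $H_{ss'}$.

So, for $m'$ near $m_0$, its absolute value is at least $c|t-t_i(m')|$ near such an endpoint $t_i$, and at least $c$ elsewhere. Trajectories have bounded speed, so $|t-t_i(m')|\ge c\zeta$. This proves (14).

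**Cheap actions cross the surfaces.** We claim that every maximizer of $uJ$ at $P_j$ is a convex combination of $u_j$ and $u_{j+1}$. If the $J_s$ are all distinct at $P_j$, the maximizer is unique and the claim is clear.

Otherwise, by item 2, no $x_{A,0}$ vanishes and no three states are tied. Write $\omega_j=(A,s)$. Since this mode fails at $t_j$, we have $J_s=J_{s'}$ for exactly one $s'\neq s$. The pair $(A\setminus\{s'\},\{s,s'\})$ brackets the budget on a two-sided neighborhood of $t_j$. The maximizers at $P_j$ form a segment, whose endpoints correspond to the two orders of $s$ and $s'$. By Lemma 6(b) and item 3, $J_s-J_{s'}$ changes sign at $t_j$. So these endpoints are $u_j$ and $u_{j+1}$, which proves the claim.

By (13), $\mathcal D^u\sigma_j(P_j)>0$ whenever $\Gamma(P_j,u)=0$. By continuity and compactness,
$$\mathcal D^u\sigma_j\ge c-C\,\Gamma\qquad\text{for all }u\in\mathcal U(m)\tag{15}$$
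on a neighborhood of $P_j$.

Choose a small $\epsilon_0>0$. Shrink $O$ so that $|t_j(m')-t_j|<\epsilon_0/2$. Then shrink $\delta$ so that $\mathcal T$ is still covered and (15) holds on $\mathcal T\cap\{|t-t_j|\le\epsilon_0\}$.

#### A.5.3 Comparison with the $N$-armed bandit

The generator of the $N$-armed system is
$$\mathcal L^u\phi=\partial_t\phi+N\sum_{s\ne s'}\lambda_{ss'}(m,u)\big[\phi(t,m+e_{ss'}/N)-\phi(t,m)\big].$$
Terms with $\lambda_{ss'}=0$ are omitted. By Lemma 5(c), for every $m\in\Delta_N$ and a.e. $t$, we have $\rho+\mathcal L^uV=-\Gamma-\mathcal B$, where
$$\mathcal B=N\sum_{s\ne s'}\lambda_{ss'}\Big[V(t,m)+\frac{e_{ss'}v(t,m)}N-V\Big(t,m+\frac{e_{ss'}}N\Big)\Big]\in[0,C].$$

Fix any policy and an initial state $m$ close to $m_0$. Put $\bar\Gamma=\mathbb E\int_0^T\Gamma(t,M,U)\,dt$. Dynkin's formula gives
$$V^{(N)}_\pi(m)=V_{\rm rel}(m)-\bar\Gamma-\mathbb E\int_0^T\mathcal B\,dt.\tag{16}$$
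Let $\tau$ be the first time at which $|M(t)-m^*(t)|\ge\delta$, with $\tau=T$ if there is none.

**Step 1: leaving the tube.** There is $\eta>0$ such that, on every sample path,
$$|M(0)-m_0|\le\eta,\quad\sup_t|Z(t)|\le\eta,\quad\int_0^\tau\Gamma\,dt\le\eta\qquad\Longrightarrow\qquad\tau=T.\tag{17}$$

Otherwise, take paths $(M^n,U^n)$ with $\eta_n\to0$ and $\tau_n<T$. The functions $M^n-Z^n$ are uniformly Lipschitz. Along a subsequence, $M^n\to\hat m$ uniformly, $U^n\to\hat u$ weakly, and $\tau_n\to\hat\tau$. The limit is feasible for (1) from $(0,m_0)$, and $|\hat m(\hat\tau)-m^*(\hat\tau)|\ge\delta$.

On $\mathcal T$, the function $\Gamma$ is continuous and is affine in $u$. So $\int_0^{\hat\tau}\Gamma(t,\hat m,\hat u)\,dt=0$. Since $V$ is $C^1$ there,
$$\int_0^{\hat\tau}\rho(\hat m,\hat u)\,dt+V(\hat\tau,\hat m(\hat\tau))=V(0,m_0).$$
Thus $\hat m$, restricted to $[0,\hat\tau]$, extends to a solution of (1). This contradicts uniqueness and proves (17).

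Take $|m-m_0|\le\eta$. Then (9) and Markov's inequality give
$$\mathbb P(\tau<T)\le C/N^2+C\bar\Gamma.\tag{18}$$

**Step 2: time near the surfaces.** For each fixed $K$ and large $N$,
$$\mathbb E\int_0^\tau1\{\zeta(t,M)<K/N\}\,dt\le C_K\Big(\frac1N+\bar\Gamma\Big).\tag{19}$$

To prove this, let $\chi(x)=\tanh(\theta x)$ with $0<\theta\le1$, and let $\phi=\chi(N\sigma_j)/N$. Since $|(\log\chi')'|\le2\theta$, we have $\chi(x+a)-\chi(x)=\chi'(x)(a+O(\theta))$, uniformly in $x$ and for bounded $a$. A jump changes $N\sigma_j$ by $\partial_{ss'}\sigma_j+O(1/N)$. Fix $\theta$ small. For large $N$, (15) then yields
$$\mathcal L^u\phi=\chi'(N\sigma_j)\big[\mathcal D^u\sigma_j+O(\theta+1/N)\big]\ \ge\ \frac c2\,\chi'(N\sigma_j)-C\Gamma .$$

Apply Dynkin's formula between $(t_j-\epsilon_0)\wedge\tau$ and $(t_j+\epsilon_0)\wedge\tau$. As $|\phi|\le1/N$, the expected integral of $\chi'(N\sigma_j)$ over this window is at most $C(1/N+\bar\Gamma)$. A point of the tube within $K/N$ of $\Sigma_j$ has $|t-t_j|<\epsilon_0$ and $|N\sigma_j|\le CK$. So $\chi'(N\sigma_j)$ is bounded below at such points. Summing over $j$ proves (19).

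**Step 3: the residual.** Let $\mathcal E=N\mathcal B+\mathcal L^uW$. For large $N$, all jumps up to time $\tau$ stay in $\mathcal T$. Since $v$ and $W$ are Lipschitz there, $|\mathcal E|\le C$ before $\tau$.

If $\zeta>2/N$, no jump reaches a surface. Taylor's formula then gives
$$N\mathcal B=\beta+O\big(|u-\bar u|+1/N\big),\qquad\mathcal L^uW=-\beta+O\big(|u-\bar u|+1/N\big).$$
By (14), we can fix $K>2$ so large that, before $\tau$,
$$\frac{|\mathcal E|}N\le\frac\Gamma4+\frac C{N^2}+\frac CN\,1\{\zeta<K/N\}.\tag{20}$$

Dynkin's formula for $W$ reads
$$\mathbb E\int_0^\tau\mathcal B\,dt-\frac{W(0,m)}N=\frac1N\,\mathbb E\int_0^\tau\mathcal E\,dt-\frac1N\,\mathbb E\,W(\tau,M(\tau)).$$
Since $W(T,\cdot)=0$, the last term is at most $C\,\mathbb P(\tau<T)/N$ in absolute value. Combining (18), (19) and (20), we obtain, for large $N$ and every policy,
$$\Big|\mathbb E\int_0^\tau\mathcal B\,dt-\frac{W(0,m)}N\Big|\le\frac{\bar\Gamma}2+\frac C{N^2}.\tag{21}$$
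As $\mathcal B\ge0$ after $\tau$, (16) and (21) give
$$V^{(N)}_{\rm opt}(m)\le V_{\rm rel}(m)-\frac{W(0,m)}N+\frac C{N^2}.\tag{22}$$

**Step 4: the LP-update policy.** At a time $t<\tau$, let $t'$ be the last decision epoch. Then $t-t'\le1/N$ and the state has not moved since $t'$. So the vector $J'$ used by the policy is within $C/N$ of $J=J(v(t,M(t)))$. The action $U$ maximizes $uJ'$. For any maximizer $u'$ of $uJ$, it follows that
$$\Gamma=(u'-U)J\le(u'-U)(J-J')\le\frac CN\,|U-u'| .$$
Together with (14), and after enlarging $K$, this gives $\Gamma\le\frac CN1\{\zeta<K/N\}$ before $\tau$.

In particular $\int_0^\tau\Gamma\,dt\le\eta$ for large $N$. By (17) and (9), $\mathbb P(\tau<T)\le C/N^2$. Since $\Gamma$ is bounded, (19) now gives
$$\bar\Gamma\le\frac CN\Big(\frac1N+\bar\Gamma\Big)+\frac C{N^2},$$
and hence $\bar\Gamma\le C/N^2$. Also $\mathbb E\int_\tau^T\mathcal B\,dt\le C\,\mathbb P(\tau<T)\le C/N^2$. By (16) and (21),
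$$V^{(N)}_{\rm LP\text{-}up}(m)\ge V_{\rm rel}(m)-\frac{W(0,m)}N-\frac C{N^2}.$$
With (22), this proves (7) and (8). □

### A.6 Proof of Theorem 4

Label the epochs $t=0,h,\dots,T-h$, and let $(m^h,u^h)$ solve the discrete LP. Duality gives prices such that $\ell(m^h,u^h,I)=0$ at every epoch, where
$$I(t)=J(v(t+h))-\gamma(t)\mathbf 1,\qquad v(t)=v(t+h)+h\big[R^0+Q^0v(t+h)+I(t)^+\big],\qquad v(T)=0.$$
The index of [10] is $hI$. As in Lemma 5, $\gamma$ lies between the extreme entries of $J$. So $v$ is bounded, and $v$ and $m^h$ move by $O(h)$ per step. Summation by parts, as in (10), shows that the gap equals $\mathbb E\sum_th\,\ell(M,U,I)$.

Each martingale increment of $M$ has second moment $O(h/N)$. By Doob's inequality and the argument of Appendix A.4, $\varepsilon=\max_t|M-m^h|$ satisfies $\mathbb E\varepsilon^2\le C/N$, uniformly in $h$. Inequality (12) holds with $m^h$ in place of $m^*$. It therefore suffices to prove
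$$\sum_th\,g_A(t)\,1\{|x_{A,0}(m^h(t))|\le\varepsilon\}\le C(\varepsilon+h).\tag{23}$$
The left side is bounded, so we may assume that $\varepsilon$ and $h$ are small.

Fix $m_0\in\mathcal O$, with extremal $m^*$. We claim that $m^h\to m^*$ uniformly as $h\to0$ and $m^h(0)\to m_0$. Limit points of $(m^h,u^h)$ are feasible for (1). To see that they are optimal, choose on each phase of $m^*$ a priority order compatible with its mode. This feedback is Lipschitz in $m$ and piecewise constant in $t$. Its Euler scheme is feasible for the discrete LP, and its reward tends to $V_{\rm rel}(m_0)$. So every limit point solves (1), and the claim follows from uniqueness.

Write $x_j=x_{A,j}(m^h(t))$. For small $h$ and $m^h(0)$ near $m_0$, we now have $\max(|x_0|,|x_1|)\ge c_0$ at all epochs. When $g_A(t)>0$, the proof of Lemma 6(a) gives
$$x_0(t+h)-x_0(t)=h\big(x_1(t)+O(|x_0(t)|)\big).$$

Take $c_1$ much smaller than $c_0$. Cut the epochs into boundedly many blocks, each of one of two kinds:

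- $|x_0|\ge c_1$ throughout the block. It contributes nothing to (23) when $\varepsilon<c_1$.
- $|x_0|\le2c_1$ throughout the block, and $x_1$ has constant sign with $|x_1|\ge c_0$.

In a block of the second kind, consider a maximal run of epochs with $g_A>0$. Along it, $x_0$ moves monotonically by at least $c_0h/2$ per step. So at most $1+4\varepsilon/(c_0h)$ of its epochs have $|x_0|\le\varepsilon$. As in Appendix A.4, the maxima of $g_A$ over the runs have a bounded sum. This proves (23) near $m_0$, and a finite cover of $\mathcal K$ completes the proof. □

## B Lower bounds on the gap to the relaxation

### B.1 The exponent of Theorem 2 is sharp

Let $Q^0=Q^1=Q$ be the generator of the walk on the path $1,\dots,d$ that jumps to each neighbor at rate 1. Let $R^0=0$ and $R^1=e_1$. The actions do not affect the motion. With $X(t)=M_1(t)-\alpha$ and $x(t)=\mathbb EX(t)$,
$$V_{\rm rel}-V^{(N)}_{\rm opt}=\int_0^T\big[\min(x,0)-\mathbb E\min(X,0)\big]\,dt=\frac12\int_0^T\big(\mathbb E|X|-|x|\big)\,dt,$$
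and the integrand is nonnegative.

The last nonzero entry of $Q^je_1$ is in position $j+1$. So the vectors $\mathbf 1,e_1,Qe_1,\dots,Q^{d-2}e_1$ are independent, and there is a unique row vector $\mu$ with
$$\mu\mathbf 1=1,\qquad \mu e_1=\alpha,\qquad \mu Q^je_1=0\quad(1\le j\le d-2).$$
For $\alpha=1/d$ it is the uniform law. Take a rational $\alpha\neq1/d$ so close to $1/d$ that $m_0=\mu e^{-TQ}$ lies in $\Delta$. The model is non-singular, because $\pi_A(A)=|A|/d\neq\alpha$.

Choose $m^{(N)}\in\Delta_N$ within $d/N$ of $m_0$. Then $|x(t)|\le C(T-t)^{d-1}+C/N$.

For $t\ge T/2$, the variable $NM_1(t)$ is a sum of independent Bernoulli variables whose parameters are bounded away from 0 and 1. Hence
$$\mathbb E|X|\ge\tfrac12\,\mathbb E|X-x|\ge c/\sqrt N.$$
For large $N$, it follows that $\mathbb E|X|-|x|\ge c/(2\sqrt N)$ on an interval of length $c'N^{-1/(2d-2)}$. This gives the lower bound in Theorem 2. □

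### B.2 The coefficient $W$ can be positive

Take $d=2$, $\alpha=1/4$ and $T=1$. Let all rates be close to 1, let $R^0$ be close to $0$ and $R^1$ close to $e_1$, and let $m_1(0)<1/4$. This is an open set of instances. Throughout it, $J_1>J_2$ at all times and $m^*_1(T)>\alpha$.

Consider a good initial state. Its extremal crosses the line $m_1=\alpha$, which is locally a switching surface between the modes $(\{1\},2)$ and $(\emptyset,1)$. At the crossing, $\dot m$ is continuous, while by (4) the derivative of $v_1-v_2$ along the extremal jumps by $J_1-J_2\ne0$.

The function $v_1-v_2=\partial_{21}V$ is continuous across the line, and so is its partial derivative in $t$, which is tangential. Hence $\partial^2_{21}V$ jumps. So $\beta\ge0$ is positive on at least one side of the crossing, and $W(0,m)>0$. By (7), the true optimum then lies $\Theta(1/N)$ below the LP bound. □
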